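# Spectral gap and low lying eigenvalues of the Bouncy Particle Sampler with little or no refreshment, for generic potentials on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unit speed Bouncy Particle Sampler on $\mathbb T^d$, $d\ge2$, for smooth potentials satisfying two explicit conditions which hold generically. We prove that, without any refreshment, it converges to equilibrium exponentially fast in $L^2$ at every temperature. We then let the temperature $\varepsilon$ tend to $0$, with a constant refreshment rate $0\le\gamma\le\varepsilon^{-N}$. The generator has one exponentially small eigenvalue per local minimum, and we compute these eigenvalues up to bounded factors. The rest of the semigroup decays at a rate of exact order $(\gamma+\sqrt\varepsilon)/(1+\gamma^2\varepsilon)$. The term $\sqrt\varepsilon$ comes from whispering gallery modes. When $d=2$ and $\gamma=0$, under one more generic condition, we find the optimal constant in front of it. This constant measures how far the convex level curves are from being billiard caustics of one another.

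**Keywords.** Piecewise Deterministic Markov Processes, refreshment, metastability, hypocoercivity, defect measures.

**AMS classification.** 35P15, 35Q82, 47D07, 60J25.

## 1 Introduction and main results

### 1.1 Purpose and setting of this work

#### 1.1.1 Purpose

The Bouncy Particle Sampler (BPS) [5, 22] samples the Gibbs measure $e^{-U/\varepsilon}dx$ with a particle which moves in straight lines and is reflected, at random times, on the level sets of $U$. Its velocity is also redrawn at some rate $\gamma$. This refreshment plays no role in the invariance of the measure. It is added because the process may otherwise be reducible, as it is for an isotropic Gaussian target [5]. The Zig-Zag process, in contrast, is ergodic without it [4].

In dimension $d\ge2$, the exponential convergence results [2, 6, 9, 20] for the BPS all require $\gamma>0$; see also the survey [3]. So does the work of Guillin and Nectoux [12], which is our starting point. For a Morse potential and small $\varepsilon$, they show that the generator has as many exponentially small eigenvalues as $U$ has local minima. They also raise the question of how refreshment should be balanced against the bounces [12, Remark 4 and Section 5.3]. Their bound on the rest of the spectrum is best for $\gamma\asymp\varepsilon^{-1}$ and vanishes with $\gamma$. When $d=1$, Eyring–Kramers formulas are known with and without refreshment [19, 21], but in that dimension a bounce already acts as a refreshment.

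We show that, for a generic potential, the bounces alone produce a spectral gap (Theorem 1). We then determine the order of all the slow time scales as functions of both $\varepsilon$ and $\gamma$, down to $\gamma=0$ (Theorems 2, 3 and 4). We know of no earlier exponential convergence result for the BPS without refreshment in dimension $d\geq2$.

The difficulty is that a bounce is a deterministic involution. When $\gamma=0$, the symmetric part of the generator vanishes on half of all functions, and the coercivity in velocity on which [2, 8, 12, 20] rely is absent. We argue by contradiction with defect measures [11, 23], as Lebeau did for damped waves [18]. There are two main steps.

- Away from the critical points, a slow mode follows the geodesics of the level sets. This motion was identified as the fluid limit of the BPS for convex potentials in [1]. We find a second constraint, which involves the invariant governing Lazutkin's caustics [17].
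- At distance $\sqrt\varepsilon$ from a critical point, we show that flights and bounces have no suitable common invariant measure on the cosphere bundle. Such criteria go back to Furstenberg [10]; see [7] for related spectral gaps of random diffeomorphisms.

#### 1.1.2 Some notations

Let $d\ge2$, $\mathsf M=\mathbb T^d$, $\mathsf V=\mathbb S^{d-1}$ and $\mathsf E=\mathsf M\times\mathsf V$. Let $\nu$ be the uniform probability on $\mathsf V$, and let $U\in C^\infty(\mathsf M)$. Norms and scalar products are those of $L^2(\mu)$, where $\mu=e^{-U/\varepsilon}dx\,\nu(dv)$. We write
$$X=v\cdot\partial_x,\qquad p=\nabla U,\qquad w=XU=v\cdot p,\qquad \alpha=Xw=v\cdot\nabla^2U\,v,$$
$$\pi_vf=\int_{\mathsf V}f\,d\nu,\qquad \mathsf Rf(x,v)=f(x,-v),\qquad Bf(x,v)=f\Big(x,v-\frac{2w}{|p|^2}p\Big).$$
The letter $B$ also denotes the underlying involution, which preserves $dx\,d\nu$ and changes $w$ into $-w$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ do not depend on $\varepsilon$ or $\gamma$.

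#### 1.1.3 The Bouncy Particle Sampler generator

For a constant $\gamma\ge0$, the generator of the BPS is $-P$, where
$$P=-X+\frac{w_+}{\varepsilon}(1-B)+\gamma(1-\pi_v)$$
has domain $\mathcal D=\{f\in L^2:Xf\in L^2\}$. By [12, Lemma 5 and Proposition 6], whose proofs do not use $\gamma>0$, the operator $P$ is $m$-accretive, $P^*=\mathsf RP\mathsf R$, and
$$\operatorname{Re}\langle Pf,f\rangle=\mathcal E(f)+\gamma\|(1-\pi_v)f\|^2,\qquad \mathcal E(f)=\frac1{4\varepsilon}\int|w|\,|f-Bf|^2d\mu.\tag{1}$$
The operator $\mathsf P_h^{\rm BPS}$ of [12] is unitarily equivalent to $hP$, with $h=2\varepsilon$ and $\lambda_r=h\gamma$.

### 1.2 Assumptions and main results

The first assumption is a non-resonance condition.

**Assumption (NR).** *At each critical point of $U$, the eigenvalues $h_1,\dots,h_d$ of $\nabla^2U$ are pairwise distinct, and $h_i+h_j\ne h_k$ for all $i,j,k$, distinct or not.*

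Taking $i=j=k$ shows that $U$ is then a Morse function.

Let $\Sigma=\{(x,v):p\ne0,\ w=0\}$. The geodesic flow of the level sets of $U$ is generated on $\Sigma$ by
$$\mathcal G=v\cdot\partial_x-\frac{\alpha}{|p|^2}\,p\cdot\partial_v.$$
We call its integral curves *level geodesics*. On $\Sigma$ we set
$$J=\frac{\alpha}{|p|^4},\qquad b=\mathcal G\log|p|=\frac{v\cdot\nabla^2U\,p}{|p|^2},$$
$$\kappa=|p|^4\,\mathcal GJ=\mathcal G\alpha-4\alpha b=\nabla^3U(v,v,v)-6\alpha b.\tag{2}$$
Where $\alpha>0$, we also set
$$D=\frac{(\mathcal G\log J)^2}{4\sqrt{2\pi\alpha}}=\frac{c_3}{16}\,\frac{\kappa^2}{\alpha^{5/2}}.$$
Here $c_3=2\sqrt{2/\pi}$ is the third absolute moment of the standard Gaussian law.

**Assumption (NC).** *There is no maximal level geodesic along which $J$ is a nonnegative constant.*

This is a "no caustic" condition. When $d=2$, the caustics close to a convex curve lie at a distance proportional to the curvature to the power $-1/3$ [17]. Nearby level curves lie at a distance proportional to $|p|^{-1}$. The two families agree to first order exactly when $J$ is constant.

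**Proposition 1.** *(NR) and (NC) hold on a residual, hence dense, subset of $C^\infty(\mathsf M)$.*

The proof is in Appendix A. Our first result holds at every temperature.

**Theorem 1.** *Assume (NR) and (NC), and let $\gamma=0$. For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, whenever $f\in L^2(\mu)$ and $\int f\,d\mu=0$,*
$$\|e^{-tP}f\|\le C_\varepsilon e^{-c_\varepsilon t}\|f\|\qquad\text{for all }t\ge0.$$

List the local minima $z_1,\dots,z_{\mathsf m_0}$ in nondecreasing order of $U$. For $j\ge2$, let $\sigma_j$ be the least $\sigma$ such that $z_j$ is connected in $\{U\le\sigma\}$ to some $z_i$ with $i<j$. Set $\sigma_1=\infty$. Let $\infty=S_1>S_2\ge\dots\ge S_{\mathsf m_0}$ be the depths $\sigma_j-U(z_j)$, rearranged in decreasing order. Finally, let
$$\rho=\frac{\gamma+\sqrt\varepsilon}{1+\gamma^2\varepsilon},\qquad \theta=\frac1{\sqrt\varepsilon+\gamma\varepsilon}.$$

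**Theorem 2.** *Assume (NR) and (NC), and fix $N\ge1$. There is $c_0>0$ such that, for $\varepsilon$ small enough and $0\le\gamma\le\varepsilon^{-N}$, the spectrum of $P$ in $\{\operatorname{Re}z\le c_0\rho\}$ consists of $\mathsf m_0$ eigenvalues, counted with algebraic multiplicity. They are real and semisimple. Writing them $0=\lambda_1<\lambda_2\le\dots\le\lambda_{\mathsf m_0}$, one has*
$$\lambda_k\asymp\theta\,e^{-S_k/\varepsilon},\qquad 2\le k\le\mathsf m_0.\tag{3}$$

Let $\Pi$ be the spectral projection associated with these eigenvalues.

**Theorem 3.** *In the setting of Theorem 2,*
$$\|e^{-tP}(1-\Pi)\|\le Ce^{-c_0\rho t}\quad\text{for }t\ge0,\qquad \|e^{-tP}(1-\Pi)\|\ge\frac12\quad\text{for }0\le t\le\frac c\rho.$$

When $d=2$, call a closed regular level curve *convex* if $\alpha>0$ along it. Such curves surround each local minimum. With $ds$ the arc length, set
$$D_*=\inf_{\mathcal C\text{ convex}}\ \frac1{|\mathcal C|}\oint_{\mathcal C}D\,ds.$$

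**Theorem 4.** *Let $d=2$ and $\gamma=0$. Assume (NR) and (NC), and assume that at each saddle point both branches of the level set have nonzero curvature. Then $0<D_*<\infty$. For each $r<D_*$ there is $C_r$ such that, for $\varepsilon$ small enough,*
$$\|e^{-tP}(1-\Pi)\|\le C_re^{-r\sqrt\varepsilon\,t}\qquad\text{for all }t\ge0.$$
*Moreover, $\liminf_{\varepsilon\to0}\|e^{-sP/\sqrt\varepsilon}(1-\Pi)\|\ge e^{-D_*s}$ for every $s\ge0$.*

**Remark 2.** In the normalization of [12, Section 5.3], with a constant refreshment coefficient $h^\beta$, the rates compare as follows.

| | $\beta\le0$ | $0\le\beta\le\frac12$ | $\frac12\le\beta\le\frac32$ | $\beta\ge\frac32$ | no refreshment |
|---|---|---|---|---|---|
| Bound of [12] | $h^{2-3\beta}$ | $h^{2+\beta}$ | $h^{2+\beta}$ | $h^{2+\beta}$ | none |
| Exact order | $h^{1-\beta}$ | $h^{1-\beta}$ | $h^{\beta}$ | $h^{3/2}$ | $h^{3/2}$ |

The best scaling is thus $\beta=\frac12$. By (3), lowering the refreshment below this value, even to zero, does not change the order of the transition rates between wells.

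**Remark 3.** Some assumption beyond the Morse condition is needed. If $U$ is radial near a minimum $z$ and $\gamma=0$, then $(x-z)\wedge v$ is locally conserved. This gives arbitrarily many quasi-modes with exponentially small errors. Note also that the optimality in Theorems 3 and 4 concerns the norm of the semigroup. We do not locate the remaining spectrum, nor do we compute the constant in (3).

## 2 The main estimate and the Witten Laplacian

Let $\chi_j\in C^\infty(\mathsf M,[0,1])$ be equal to $1$ near $z_j$, with supports in small disjoint balls. Set
$$\mu_j=\|\chi_j\|^2\asymp\varepsilon^{d/2}e^{-U(z_j)/\varepsilon}.$$
Let $\pi_{\mathsf G}$ be the orthogonal projection on $\mathsf G=\operatorname{Span}(\chi_j)$. Since $P\chi_j=-P^*\chi_j=-X\chi_j$,
$$\|P\pi_{\mathsf G}\|+\|P^*\pi_{\mathsf G}\|\le e^{-c/\varepsilon}.\tag{4}$$

For $\omega\in\mathbb R$, set $T_\omega=X+i\omega$ and $\Lambda=|w|/\varepsilon+\varepsilon^{-1/2}$, and define
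$$Q_{\omega,\gamma}(f)=\int\frac{|T_\omega f|^2}{\Lambda+\gamma}\,d\mu+\mathcal E(f)+\gamma\|(1-\pi_v)f\|^2.$$
If $g=(P-i\omega)f$, then $T_\omega f=-g+\varepsilon^{-1}w_+(1-B)f+\gamma(1-\pi_v)f$. By (1), it follows that
$$Q_{\omega,\gamma}(f)\le7\|f\|\,\|g\|+3\sqrt\varepsilon\,\|g\|^2.\tag{5}$$
All our results rest on the following estimate.

**Proposition 4.** *Assume (NR) and (NC). For $\varepsilon$ small enough, all $\gamma\ge0$, all $\omega\in\mathbb R$ and all $f\in\mathcal D\cap\mathsf G^\perp$,*
$$Q_{\omega,\gamma}(f)\ge c\rho\|f\|^2.$$

The case $\gamma\ge\sqrt\varepsilon$ is a variant of the arguments of [8, 12, 20], and we treat it now. The case $\gamma<\sqrt\varepsilon$ occupies Section 3.

*Proof when $\gamma\ge\sqrt\varepsilon$.* The operator $A=\nabla^*\nabla=-\Delta+\varepsilon^{-1}p\cdot\nabla$ is unitarily equivalent to a multiple of the Witten Laplacian. It has exactly $\mathsf m_0$ eigenvalues below $c/\varepsilon$ (see [14] and [12, Section 3]). Let $\pi_A$ be the corresponding projection. The $\chi_j$ are orthogonal quasi-modes, so $\|\pi_A\pi_v-\pi_{\mathsf G}\|\to0$.

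Let $f_0=(1-\pi_A)\pi_vf$ and $\phi=(A/d+\omega^2)^{-1}f_0$. Then $\pi_vT_\omega^*T_\omega\phi=f_0$. The spectral theorem gives
$$\|A\phi\|+\big(|\omega|+\varepsilon^{-1/2}\big)\big(\|\nabla\phi\|+|\omega|\|\phi\|\big)\le C\|f_0\|.$$
Bochner's formula gives $\|\nabla^2\phi\|^2\le\|A\phi\|^2+C\varepsilon^{-1}\|\nabla\phi\|^2$. An integration by parts gives
$$\|\varepsilon^{-1}p\,\psi\|^2\le4\|\nabla\psi\|^2+C\varepsilon^{-1}\|\psi\|^2,\qquad\psi\in H^1(\mathsf M).$$
Applying this to $\partial_i\phi$ and $\omega\phi$, we obtain
$$\|T_\omega^*T_\omega\phi\|+\|\Lambda T_\omega\phi\|\le C\|f_0\|,\qquad \int(\Lambda+\gamma)|T_\omega\phi|^2d\mu\le C(\sqrt\varepsilon+\gamma\varepsilon)\|f_0\|^2.$$
Now
$$\|f_0\|^2=\langle T_\omega f,T_\omega\phi\rangle-\langle(1-\pi_v)f,T_\omega^*T_\omega\phi\rangle.$$
Hence $\|f_0\|^2\le C(\sqrt\varepsilon+\gamma\varepsilon+\gamma^{-1})Q_{\omega,\gamma}(f)$. Moreover $\|(1-\pi_v)f\|^2\le\gamma^{-1}Q_{\omega,\gamma}(f)$ and $\|\pi_A\pi_vf\|=o(\|f\|)$. Since $\sqrt\varepsilon\le\gamma\varepsilon+\gamma^{-1}\le2/\rho$, the result follows. ∎

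## 3 Estimates without refreshment

In this section $\gamma=0$, and we write $Q_\omega=Q_{\omega,0}$. We pass to subsequences without comment. When functions are defined only over an open set of positions, all integrals are restricted to that set.

### 3.1 Away from the critical points

Let $\Omega$ be open in $\mathsf M$ or $\mathbb R^d$. Let $U_n\to U_\infty$ in $C^\infty_{\rm loc}(\Omega)$, with $\nabla U_\infty\ne0$. Let $\varepsilon_n\to0$ and $\omega_n\in\mathbb R$. Quantities involving $f_n$ are computed with $(U_n,\varepsilon_n)$, and limiting quantities with $U_\infty$.

**Lemma 5.** *Suppose that $\|f_n\|\le1$, that $|f_n|^2\mu\to\mathfrak m$ vaguely on $\Omega\times\mathsf V$, and that one of the following holds:*

*(a) $Q_{\omega_n}(f_n)=o(\sqrt{\varepsilon_n})$;*

*(b) $Q_{\omega_n}(f_n)=O(\sqrt{\varepsilon_n})$ and $\|(P-i\omega_n)f_n\|\to0$.*

*Then $\mathfrak m$ is carried by $\Sigma\cap\{\alpha\ge0\}$, it satisfies $\int\mathcal G\chi\,d\mathfrak m=0$ for all $\chi\in C_c^\infty(\Sigma)$, and*
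$$\int_{\{\alpha>0\}}D\,d\mathfrak m\le\liminf\varepsilon_n^{-1/2}\mathcal E(f_n).\tag{6}$$
*In case (a), the support of $\mathfrak m$ is a union of level geodesics, maximal in $\Omega$, on each of which $J$ is a nonnegative constant.*

*Proof.* We drop the index $n$, and assume that $\varepsilon^{-1/2}\mathcal E(f)$ converges to its lower limit $\mathfrak e$. Write $\zeta=w/\sqrt\varepsilon$ and $[a]=\int a|f|^2d\mu$.

Let $a$ be real, $C^1$ and compactly supported. Since $X|f|^2=2\operatorname{Re}(\bar fT_\omega f)$, an integration by parts gives
$$\Big|\Big[Xa-\frac w\varepsilon a\Big]\Big|\le2\big(\varepsilon^{-1/2}Q_\omega(f)\big)^{1/2}\,[(1+|\zeta|)a^2]^{1/2}.\tag{7}$$
If $a$ is merely bounded with compact support, and $Ba=a$, then $[wa]=\frac12\int wa\,(|f|^2-|Bf|^2)\,d\mu$. The Cauchy–Schwarz inequality then gives
$$\Big|\Big[\frac w\varepsilon a\Big]\Big|\le2\big(\varepsilon^{-1/2}\mathcal E(f)\big)^{1/2}\,[\,|\zeta|a^2]^{1/2}.\tag{8}$$

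**Step 1. The variable $\zeta$ is asymptotically Gaussian.** Take $a=\chi(x,v)\phi(\zeta)$ in (7), with $\phi$ and $\phi'$ bounded. Since $X\zeta=\alpha/\sqrt\varepsilon$,
$$\big|[\chi(\alpha\phi'-\zeta\phi)]\big|\le C\sqrt\varepsilon\,\big(1+[\,|\zeta|\chi^2]\big)^{1/2}.$$
With $\phi=\tanh$ and $0\le\chi\le1$, this shows that $[\chi|\zeta|]$ is bounded. The images of $|f|^2\mu$ in the variables $(x,v,\zeta)$ are therefore locally tight in $\zeta$. They converge to a measure
$$\mathfrak M=\mathfrak m(dx,dv)\,\mathfrak p_{x,v}(d\zeta),$$
where the $\mathfrak p_{x,v}$ are probabilities, and $\mathfrak m$ is carried by $\Sigma$.

Taking $\phi\in C_c^\infty$ gives $\alpha\mathfrak p'+\zeta\mathfrak p=0$ for $\mathfrak m$-a.e. $(x,v)$. This forces $\alpha\ge0$ and $\mathfrak p=\mathcal N(0,\alpha)$.

**Step 2. The next order.** Let $\chi\in C_c^\infty(\Sigma)$. Extend it to $\tilde\chi\in C_c^\infty(\Omega\times\mathsf V)$, and set $\chi^e=\frac12(\tilde\chi+B\tilde\chi)$ and $\alpha^e=\frac12(\alpha+B\alpha)$. From the formula for $B$, the function $X\chi^e$ converges uniformly to a function equal to $\mathcal G\chi$ on $\Sigma$. The same formula gives
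$$\alpha=\alpha^e+2bw+O(w^2).\tag{9}$$
Let $\psi\in C_c^1([0,\infty))$ and $a=\chi^e\psi(\zeta^2)$. Then $Ba=a$, and
$$Xa=\psi\,X\chi^e+4b\,\zeta^2\psi'\chi^e+\frac w\varepsilon\,2\alpha^e\chi^e\psi'+O(\sqrt\varepsilon).\tag{10}$$

We claim that $[Xa]\to0$. In case (a), this follows from (7) and (8). In case (b), with $g=(P-i\omega)f$, we have
$$X|f|^2=-2\operatorname{Re}(\bar fg)+\frac{w_+}\varepsilon\big(|f|^2-|Bf|^2+|f-Bf|^2\big).$$
Integrating against $a\,d\mu$ and using $Ba=a$ gives $|[Xa]|\le2\|a\|_\infty(\|g\|+\mathcal E(f))\to0$.

We now apply (8) to the third term of (10) and pass to the limit:
$$\Big|\int\big(\psi\,\mathcal G\chi+4b\,\zeta^2\psi'\chi\big)\,d\mathfrak M\Big|\le4\sqrt{\mathfrak e}\,\Big(\int|\zeta|\,\alpha^2\chi^2\psi'^2\,d\mathfrak M\Big)^{1/2}.$$
By truncation and dominated convergence, this also holds for $\psi=1$ and for $\psi(t)=t^{3/2}$.

The first choice gives $\int\mathcal G\chi\,d\mathfrak m=0$. For the second, take $\chi$ supported in $\{\alpha>0\}$. By invariance and (2), the integral on the left equals
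$$c_3\int\alpha^{3/2}(\mathcal G\chi+6b\chi)\,d\mathfrak m=-\frac32c_3\int\alpha^{1/2}\kappa\chi\,d\mathfrak m.$$
Therefore
$$c_3\Big(\int\alpha^{1/2}\kappa\chi\,d\mathfrak m\Big)^2\le16\,\mathfrak e\int\alpha^{7/2}\chi^2\,d\mathfrak m.$$
Taking $\chi=\kappa\alpha^{-3}\chi_0$, with cutoffs $\chi_0\uparrow\mathbf 1_{\{\alpha>0\}}$, proves (6).

The support of $\mathfrak m$ is invariant under the local flow of $\mathcal G$. In case (a) we have $\mathfrak e=0$. Along a geodesic in the support, $J\ge0$, and $\mathcal GJ=0$ wherever $J>0$. Thus $J$ is constant along it. ∎

### 3.2 Intermediate scales

Let $z$ be a critical point, $H=\nabla^2U(z)$ and $U_H(y)=\frac12y\cdot Hy$. We use an orthonormal eigenbasis of $H$. For $r>0$, consider the rescaling
$$\tilde U(y)=\frac{U(z+ry)-U(z)}{r^2},\quad\tilde\varepsilon=\frac\varepsilon{r^2},\quad\tilde\omega=r\omega,\quad\tilde f(y,v)=r^{d/2}e^{-\frac{U(z)}{2\varepsilon}}f(z+ry,v).$$
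It preserves norms, and $\tilde U\to U_H$ in $C^\infty_{\rm loc}$ as $r\to0$. Over corresponding sets,
$$\tilde\varepsilon^{-1/2}\tilde Q_{\tilde\omega}(\tilde f)=r^2\varepsilon^{-1/2}Q_\omega(f).\tag{11}$$
Let $I(r,r')$ be the integral of $|f|^2d\mu$ over $\{r<|x-z|<r'\}$.

**Lemma 6.** *Assume (NR). For each $K\ge4$ there is $\eta>0$ such that, for $\sqrt\varepsilon/\eta\le r\le\eta$, $\omega\in\mathbb R$ and $f\in\mathcal D$,*
$$I(r,2r)\le\frac9K\,I(r/2,Kr)+\frac{r^2}{\eta\sqrt\varepsilon}\,Q_\omega(f).$$

*Proof.* Suppose this fails along a sequence $\eta\to0$. Normalize so that $I(r/2,Kr)=1$, and rescale. By (11), Lemma 5(a) applies on $\Omega=\{\frac12<|y|<K\}$ with $U_\infty=U_H$. The limit $\mathfrak m$ has mass at most $1$, and $\mathfrak m(1\le|y|\le2)\ge9/K$.

Suppose that $J>0$ on a geodesic in the support. By (2), $0=\kappa=-6\alpha b$, so $|p|$ and $\alpha$ are constant. The geodesic equation becomes $\ddot y=-kHy$ with a constant $k>0$. Hence $y_j=\sum_\pm c_{j,\pm}e^{\pm i\sqrt{kh_j}\,t}$. The exponents $\pm2i\sqrt{kh_j}$ are distinct and nonzero, and $\sum h_jy_j^2$ is constant. Thus all the $c_{j,\pm}$ vanish, which is impossible in $\Omega$.

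So $\alpha=0$ on the support, and $\mathfrak m$ is invariant under straight motion inside $\Omega$. Transport the set $\{1\le|y|\le2,\ y\cdot v\ge0\}$ for the times $0,2,4,\dots$ smaller than $K-2$. This gives at least $K/4$ disjoint sets of equal measure. The same holds backward in time for $y\cdot v\le0$. Hence $\mathfrak m(1\le|y|\le2)\le8/K$, a contradiction. ∎

### 3.3 The quadratic model

We begin with the algebraic consequence of (NR). For $s\in\mathbb R^d$, let $\alpha_k=\sum_ih_i^ks_i$. On $\{\alpha_1>0\}$, define
$$A_2=\alpha_2\,\alpha_1^{-3/2},\qquad W=\frac2{\alpha_1}\sum_ih_i\Big(\frac{\alpha_2}{\alpha_1}-h_i\Big)s_i\,\partial_{s_i}.$$

**Lemma 7.** *Assume (NR). At each point of the simplex $\{s_i\ge0,\ \alpha_0=1\}$ where $\alpha_1>0$, the differentials $d(W^jA_2)$, $j\ge0$, span $(\mathbb R^d)^*$.*

*Proof.* Consider first a vertex $e_k$ with $h_k>0$, and use the coordinates $\alpha_0$ and $(s_i)_{i\ne k}$. We have $W(e_k)=0$ and $W\alpha_0=0$. The linearization of $W$ is diagonal, with eigenvalues $0$ and $2h_i(h_k-h_i)/h_k$ for $i\ne k$. These are distinct by (NR). At $e_k$,
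$$d\log A_2=-\frac12\,d\alpha_0+\sum_{i\ne k}\Big(\frac{h_i}{h_k}-1\Big)\Big(\frac{h_i}{h_k}-\frac12\Big)ds_i,$$
and no coefficient vanishes, again by (NR). A Vandermonde determinant proves the claim at $e_k$, hence near $e_k$.

Next we show that every forward orbit of $W$ in the simplex tends to such a vertex. The function $W\alpha_1=2(\alpha_2^2-\alpha_1\alpha_3)/\alpha_1^2$ is positive when $\alpha_1$ is small. So the orbit is defined for all positive times, and $\alpha_1\ge c$ along it. For the indices with $s_i>0$, put $\xi_i=h_i^{-1}\log s_i$. Then
$$W(\xi_i-\xi_k)=2(h_k-h_i)/\alpha_1.$$
Let $h_k$ be the least positive eigenvalue with $s_k>0$. If $h_i>h_k$, then $\xi_i\le\xi_i-\xi_k\to-\infty$, so $s_i\to0$. As $\alpha_1\ge c$, it follows that $\xi_k$ stays bounded. If $h_i<0$, then $\xi_i\to+\infty$, so again $s_i\to0$. The orbit therefore tends to $e_k$.

Finally, let $u$ be a tangent vector annihilated by all the $d(W^jA_2)$. Each analytic function $t\mapsto d(W^jA_2)(de^{tW}u)$ vanishes to infinite order at $0$, hence identically. Taking $t$ large gives $u=0$. ∎

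**Proposition 8.** *Assume (NR). Let $\varepsilon=1$ and $U_n\to U_H$ in $C^\infty_{\rm loc}(\mathbb R^d)$. Let $f_n$ be defined over balls exhausting $\mathbb R^d$, with $\|f_n\|\le1$ and $Q_{\omega_n}(f_n)\to0$. Then a subsequence converges strongly in $L^2_{\rm loc}$ to a constant. This constant is $0$ unless $H$ is positive definite.*

*Proof.* Here $p,w,\alpha,B$ refer to $U_H$, and $B_n$ to $U_n$. On $\mathbb R\times\mathbb R^d\times\mathsf V$, with the volume $dt\,dy\,d\nu$, set
$$F_n=e^{i\omega_nt}f_n,\qquad Y=\partial_t+X,\qquad\mathcal O=\{w\ne0\},\qquad\mathcal O_+=\mathcal O\cap\{\alpha>0\}.$$
Then $YF_n\to0$ in $L^2_{\rm loc}$, and $F_n-B_nF_n\to0$ in $L^2_{\rm loc}(\mathcal O)$. It suffices to prove the conclusion for $F_n$, since one can then fix a suitable $t$.

**Step 1. The defect measure.** Let $F$ be a weak limit of $F_n$. It satisfies $YF=0$ and $BF=F$. Let $\mathfrak d$ be a microlocal defect measure of $F_n-F$ [11, 23]. This is a nonnegative Radon measure on the cosphere bundle such that
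$$\langle\operatorname{Op}(a)(F_n-F),F_n-F\rangle\to\int a\,d\mathfrak d$$
for each compactly supported pseudodifferential operator of order $0$ with principal symbol $a$. It vanishes exactly when the convergence is strong.

As $Y(F_n-F)\to0$, the symbol of $Y$ vanishes on the support of $\mathfrak d$, and $\mathfrak d$ is invariant under the cotangent lift of the flow of $Y$. Over $\mathcal O$, it is also invariant under the lift of $B$. Indeed, $(1-B_n)(F_n-F)\to0$ there. Moreover, the $B_n$ preserve volume and converge to $B$ in $C^\infty_{\rm loc}$. Hence $B_n\operatorname{Op}(a)B_n\to B\operatorname{Op}(a)B$ in the symbol topology, and so in operator norm.

Let $\mathfrak n$ be a vague limit of $|f_n|^2dy\,d\nu$. It is invariant under straight motion, and $\int e^{-U_H}d\mathfrak n\le1$. A compact subset of $\{\alpha\le0,\ w\le0\}$ has infinitely many disjoint forward translates, along which $U_H$ does not increase. It is therefore $\mathfrak n$-null. Reversing time treats $w\ge0$. Since $dt\otimes\mathfrak n$ is the sum of $|F|^2$ and the projection of $\mathfrak d$,
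$$F\text{ and }\mathfrak d\text{ vanish over }\{\alpha\le0\}.\tag{12}$$

**Step 2. Admissible vector fields.** For a smooth real vector field $Z$, let $Z^\sharp$ be its symbol and $\hat Z=\{Z^\sharp,\cdot\}$ its lift to the cosphere bundle. Call $Z$ *admissible* on an open set if, over that set,
$$ZF=0,\qquad Z^\sharp=0\text{ on }\operatorname{supp}\mathfrak d,\qquad\int(\hat Z+\operatorname{div}Z)a\,d\mathfrak d=0\quad\text{for all test functions }a.$$
This property is local and linear. It is stable under multiplication by a smooth function $\phi$, because on $\{Z^\sharp=0\}$ one has
$$\big(\widehat{\phi Z}+\operatorname{div}(\phi Z)\big)a=(\hat Z+\operatorname{div}Z)(\phi a).$$
It is also stable under brackets. Indeed, $Z\mapsto\hat Z+\operatorname{div}Z$ is a Lie algebra morphism. Furthermore, the third condition makes $\operatorname{supp}\mathfrak d$ invariant under $\hat Z$, so that $[Z,Z']^\sharp=\{Z^\sharp,Z'^\sharp\}$ vanishes on it.

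By Step 1, $Y$ and $Y'=BYB$ are admissible on $\mathcal O$.

**Step 3. The fields $v_i\partial_{y_i}$ are admissible on $\mathcal O_+$.** For a function $a$ of $(y,v)\in\mathbb R^{2d}$, let
$$\Xi_a=\partial_va\cdot\partial_y-\partial_ya\cdot\partial_v.$$
Let $\varphi=w/|p|^2$ and $v'=v-2\varphi p$. Since $\partial_y\varphi=Hv'/|p|^2$, the chain rule gives
$$Y'-Y=-2\varphi\,p\cdot\partial_y+2\big(\varphi Hv'-(X\varphi)p\big)\cdot\partial_v=2\varphi^2\big(w\,\Xi_{1/\varphi}-X(1/\varphi)\,\Xi_{U_H}\big).$$
On $\mathcal O_+$, put $\ell=w/\sqrt\alpha$ and $y_0=y-wv/\alpha$. Then $Xy_0=0$ and $X\ell=\sqrt\alpha$. We have
$$U_H=u+\frac{\ell^2}2,\qquad\frac1\varphi=\frac{A_0}\ell+2A_1+A_2\ell,$$
where
$$u=U_H(y_0),\qquad A_0=\frac{|Hy_0|^2}{\sqrt\alpha},\qquad A_1=\frac{y_0\cdot H^2v}\alpha,\qquad A_2=\frac{|Hv|^2}{\alpha^{3/2}}.$$
These four functions are annihilated by $X=\Xi_{|v|^2/2}$. Their Hamiltonian fields are thus tangent to $\{|v|=1\}$ and commute with $Y$. On substituting, the terms in $\Xi_\ell$ cancel, and we find the admissible field
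$$\frac{\ell^2(Y'-Y)}{2\varphi^2\sqrt\alpha}=A_0\Xi_u+\ell^2(\Xi_{A_0}-A_2\Xi_u)+2\ell^3\,\Xi_{A_1}+\ell^4\,\Xi_{A_2}.$$
The bracket with $Y$ acts on this polynomial as $\sqrt\alpha\,\partial_\ell$. Four brackets show that $\Xi_{A_2}$ is admissible. Three brackets then show that $\Xi_{A_1}$ is admissible.

In the variables $s_i=v_i^2$, we have $\alpha=\alpha_1$, and $A_2$ is the function of Lemma 7. Also
$$\partial_yA_1=\frac1{\alpha_1}\Big(H^2v-\frac{\alpha_2}{\alpha_1}Hv\Big),$$
so $\Xi_{A_1}$ acts as $W$ on functions of $s$. Since $[\Xi_a,\Xi_{a'}]=\Xi_{\Xi_aa'}$, every $\Xi_{W^jA_2}$ is admissible. By Lemma 7 and the inverse function theorem, $s_i$ is locally a smooth function of finitely many $W^jA_2$. Hence $\frac12\Xi_{s_i}=v_i\partial_{y_i}$ is admissible.

**Step 4. Conclusion.** Write covectors as $\tau\,dt+\xi\cdot dy+\eta\cdot dv$. Over $\mathcal O_+$, Step 3 gives $v_i\xi_i=0$ on $\operatorname{supp}\mathfrak d$.

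Over $\{v_i=0\}$, the flow of $v_i\partial_{y_i}$ fixes the base point. At time $s$ it replaces $\eta\cdot dv$ by $\eta\cdot dv-s\xi_i\,dv_i$. This flow preserves $\mathfrak d$, and points of the cosphere bundle with $\xi_i\ne0$ are not recurrent. Poincaré's recurrence theorem, over compact subsets of the base, gives $\xi_i=0$ almost everywhere there too.

The hypersurface $\{w=0,\ \alpha>0\}$ is transverse to $Y$, hence $\mathfrak d$-null. Using (12) and $Y^\sharp=\tau+v\cdot\xi=0$, we conclude that $\mathfrak d$ is carried by the covectors over $\mathcal O_+$ with $\tau=0$ and $\xi=0$.

For fixed $v$, the map $y\mapsto v'$ is a submersion from $\{w\ne0\}$ onto $\mathsf V\setminus\{v\}$. Indeed, it is the submersion $y\mapsto n=Hy/|Hy|$ followed by the local diffeomorphism $n\mapsto v-2(v\cdot n)n$. The lift of $B$ thus sends each nonzero covector $\eta\cdot dv$ to one with $\xi\ne0$. Since it preserves $\mathfrak d$, we get $\mathfrak d=0$.

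Finally, Step 3, the equation $YF=0$ and (12) show that $F$ depends only on $v$. Then $F(v)=F(v')$ for a.e. $(y,v)$, and the same submersion shows that $F$ is constant. If $H$ is not positive definite, this constant is $0$ by (12). ∎

### 3.4 End of the proof of Proposition 4

**Corollary 9.** *Assume (NR). Let $\varepsilon_n\to0$, $\|f_n\|=1$, $\|\pi_{\mathsf G}f_n\|\to0$ and $Q_{\omega_n}(f_n)=O(\sqrt{\varepsilon_n})$. Then no weak limit $\mathfrak m$ of $|f_n|^2\mu$ on $\mathsf E$ charges the fibre over a critical point.*

*Proof.* Rescale around a critical point $z$ with $r=\sqrt{\varepsilon_n}$. By (11) and Proposition 8, $\tilde f_n$ converges locally to a constant, which vanishes if $z$ is not a minimum. If $z=z_j$, then $\langle f_n,\chi_j\rangle/\|\chi_j\|$ tends to a nonzero multiple of this constant, because $\tilde U\ge c|y|^2$ on the rescaled support of $\chi_j$. The constant therefore vanishes in this case too. Thus $I(0,R\sqrt{\varepsilon_n})\to0$ for every $R$.

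Fix $K$, the corresponding $\eta$, and $r_1\le\eta$. Sum Lemma 6 over the radii $r=2^j\sqrt{\varepsilon_n}/\eta\le r_1$, $j\geq0$. Each point lies in at most $2+\log_2K$ enlarged shells, so
$$\mathfrak m(\{z\}\times\mathsf V)\le\frac{9(2+\log_2K)}K+\frac{Cr_1^2}\eta.$$
Let $r_1\to0$, then $K\to\infty$. ∎

*Proof of Proposition 4 when $\gamma<\sqrt\varepsilon$.* In this range, $Q_{\omega,\gamma}\ge\frac12Q_{\omega,0}$ and $\rho\le2\sqrt\varepsilon$. If the estimate fails, there are $\varepsilon_n\to0$, $\omega_n$ and unit vectors $f_n\perp\mathsf G$ with $Q_{\omega_n}(f_n)=o(\sqrt{\varepsilon_n})$. By Corollary 9, the limit measure has mass $1$ over $\Omega=\{p\ne0\}$. By Lemma 5(a) and (NC), its support there is empty. This is a contradiction. ∎

## 4 Whispering gallery quasi-modes

In this section $\gamma=0$. Let $\Omega$ be a shell foliated by compact connected regular level hypersurfaces, with $\alpha>0$ on $\Sigma$ over $\Omega$. Such shells exist around each local minimum. When $d=2$, let $\bar D(U)$ be the mean of $D$ along the leaf of level $U$.

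**Lemma 10.** *Let $\chi(U)$ be a nonzero smooth function with compact support in $\Omega$. There are nonzero $f_\varepsilon\in\mathcal D$, supported over its support, such that*
$$\|Pf_\varepsilon\|\le C\sqrt\varepsilon\,\|f_\varepsilon\|.$$
*If $d=2$, they can be chosen so that $\|(P-\sqrt\varepsilon\,\bar D(U))f_\varepsilon\|\le C\varepsilon\|f_\varepsilon\|$.*

*Proof.* Near $\Sigma$, use as coordinates $w$ and the point $(x,v^\top/|v^\top|)\in\Sigma$, where $v^\top=v-wp/|p|^2$. In these coordinates $B$ is the map $w\mapsto-w$. By the computations leading to (9),
$$X=\mathcal G+w\,\mathcal G_1+O(w^2)+\big(\alpha+2bw+b_1w^2+O(w^3)\big)\partial_w.$$
Here $b_1$ is a smooth function on $\Sigma$, and $\mathcal G_1$ and the term $O(w^2)$ are vector fields in the directions of $\Sigma$. With $w=\sqrt\varepsilon\,\zeta$, we get
$$-e^{-\frac U{2\varepsilon}}Pe^{\frac U{2\varepsilon}}=\varepsilon^{-1/2}K_0+K_1+\sqrt\varepsilon\,K_2+O(\varepsilon),$$
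$$K_0=\alpha\partial_\zeta-\frac{|\zeta|}2+\zeta_+B,\qquad K_1=\mathcal G+2b\,\zeta\partial_\zeta,\qquad K_2=\zeta\,\mathcal G_1+b_1\zeta^2\partial_\zeta.$$
We apply this expansion to functions $\Gamma r$, where $\Gamma=e^{-\zeta^2/4\alpha}$. The function $r$ is continuous, smooth on each set $\{\pm\zeta\ge0\}$, and all its derivatives grow at most polynomially. Then
$$K_0(\Gamma r)=\Gamma\,\big(\alpha\partial_\zeta r+\zeta_+(Br-r)\big).$$

Let $\mathbb E$ denote the mean in $\zeta$ under $\mathcal N(0,\alpha)$. The equation $K_0(\Gamma r)=\Gamma g$ is solvable in our class whenever $\mathbb Eg=0$. To see this, set $r=\alpha^{-1}\int_0^\zeta g$ for $\zeta\le0$, and
$$r(\zeta)=-\frac1\alpha\int_\zeta^\infty e^{(\zeta^2-\xi^2)/2\alpha}\big(g(\xi)-\xi\,r(-\xi)\big)\,d\xi\qquad\text{for }\zeta>0.$$
An integration by parts shows that $r(0^+)=0$ exactly when $\mathbb Eg=0$.

Let $k$ be a smooth function on $\Sigma$, and put
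$$u_0=\chi(U)J^{-1/4}\Gamma,\qquad u_1=r_1u_0,\qquad r_1=\frac\kappa{4\alpha^2}\Big(\zeta+\frac{|\zeta|^3}{3\alpha}\Big)+k.$$
Then $K_0u_0=0$. By (2) and a direct computation,
$$K_1u_0=\frac\kappa{4\alpha^2}(\zeta^2-\alpha)\,u_0=-K_0u_1.$$
This proves the first claim, with $f_\varepsilon=e^{U/2\varepsilon}(u_0+\sqrt\varepsilon\,u_1)$ multiplied by a fixed even cutoff in $w$. The cutoff causes only exponentially small relative errors.

For the second claim, note that $K_2u_0$ is odd in $\zeta$. Using $\mathbb E|\zeta|^3=c_3\alpha^{3/2}$ and $\mathbb E|\zeta|^5=4c_3\alpha^{5/2}$, we find
$$\mathbb E\Big[K_1r_1+\frac\kappa{4\alpha^2}(\zeta^2-\alpha)r_1\Big]=\mathcal G\Big(k+\frac{c_3\kappa}{12\alpha^{3/2}}\Big)-D.$$
When $d=2$ the orbits of $\mathcal G$ are the oriented leaves, so we can choose $k$ to make this equal to $-\bar D(U)$. We can then solve
$$K_0u_2=-K_1u_1-K_2u_0-\bar D(U)\,u_0.$$
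Adding $\varepsilon u_2$ to the expansion finishes the proof. ∎

## 5 Proofs of the theorems

We use the following consequence of [15, Proposition 2.1].

**(HS)** *Let $A$ be $m$-accretive on a Hilbert space, and let $r,K>0$. If $\|(A-z)f\|\ge(r/K)\|f\|$ for all $f$ in its domain and all $z$ with $\operatorname{Re}z\le r$, then $A-z$ is invertible for these $z$, and $\|e^{-tA}\|\le(1+2K)e^{-rt}$.*

By accretivity, the hypothesis holds with $K=1$ if $\|(A-i\omega)f\|\ge2r\|f\|$ for all real $\omega$.

### 5.1 Counting the eigenvalues, and proof of Theorem 3

This step follows the scheme of [12, Section 5]. Since $\gamma\le\varepsilon^{-N}$, the rate $\rho$ is bounded below by a power of $\varepsilon$. Also $\rho\le C\varepsilon^{-1/2}$.

Let $P_0=(1-\pi_{\mathsf G})P(1-\pi_{\mathsf G})$. It is $m$-accretive, and $\|P-P_0\|\le Ce^{-c/\varepsilon}$ by (4). Proposition 4 and (5) give $c_0>0$ such that
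$$\|(P_0-i\omega)f\|\ge2c_0\rho\|f\|\qquad\text{on }\mathcal D\cap\mathsf G^\perp.$$
Hence $\|(P_0-z)^{-1}\|\le\max(|z|^{-1},(c_0\rho)^{-1})$ for $\operatorname{Re}z\le c_0\rho$, $z\neq0$.

By a Neumann series, the spectrum of $P$ in this half-plane lies in an exponentially small disc. Its Riesz projection, computed on the circle $|z|=c_0\rho/2$, satisfies
$$\Pi=\pi_{\mathsf G}+O(e^{-c/\varepsilon}).\tag{13}$$
In particular, $\Pi$ has rank $\mathsf m_0$. By the maximum principle, the resolvent of $P$ restricted to $\operatorname{Ran}(1-\Pi)$ is $O(1/\rho)$ on the whole half-plane. The upper bound of Theorem 3 follows from (HS).

We now use the symmetry $P^*=\mathsf RP\mathsf R$, as in [12, 16]. By (13), $\langle f,\mathsf Rf\rangle=(1+o(1))\|f\|^2$ on $\operatorname{Ran}\Pi$. This form is thus a scalar product there, and $P$ is self-adjoint for it. The $\lambda_k$ are therefore real and semisimple. They are nonnegative by (1).

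For the lower bound of Theorem 3, note that $\|e^{-tP}f-f\|\le t\|Pf\|$. It suffices to find $f\neq0$ with $\|Pf\|\le C\rho\|f\|$ and $\|\pi_{\mathsf G}f\|=o(\|f\|)$. The second condition holds whenever $f$ vanishes over a fixed neighbourhood of the minima.

If $\gamma\le\varepsilon^{-1/2}$, then $\rho\asymp\gamma+\sqrt\varepsilon$, and Lemma 10 provides $f$.

If $\gamma\ge\varepsilon^{-1/2}$, take a maximum $z$ of $U$ and a nonzero $\phi_0\in C_c^\infty(\mathbb R^d)$. Set $\phi=\phi_0((x-z)/\sqrt\varepsilon)$ and $f=\phi+\gamma^{-1}X\phi$. Then $\|f\|\ge\|\phi\|$, and
$$\|Pf\|=\gamma^{-1}\Big\|\Big(-X+\frac{w_+}\varepsilon(1-B)\Big)X\phi\Big\|\le\frac C{\gamma\varepsilon}\|\phi\|\le C\rho\|f\|.\qquad∎$$

### 5.2 End of the proof of Theorem 2

It remains to prove (3). We use an elementary fact from Morse theory: the closures of two components of $\{U<\sigma\}$ can meet only at critical points of index one.

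**Step 1. Upper bound.** We use test functions of the kind built in [13]. Let $\psi_1=1$. For $j\ge2$, let $\Omega_j$ be the component of $\{U<\sigma_j\}$ containing $z_j$. Enlarge it slightly to a smooth domain whose boundary lies in $\{U>\sigma_j\}$, except at the saddle points where $\Omega_j$ touches another component. Near those points, the boundary is the hyperplane orthogonal to the unstable direction.

Let $\psi_j$ be the indicator of this domain, mollified at scale $\sqrt\varepsilon$. By Laplace's method,
$$\|\psi_j\|^2\asymp\mu_j,\qquad|\nabla\psi_j|\le C\varepsilon^{-1/2},\qquad\mu(\nabla\psi_j\ne0)\le C\varepsilon^{d/2}e^{-\sigma_j/\varepsilon}.\tag{14}$$
The function $\psi_j$ equals $1$ near $z_j$ and $0$ near each $z_i$ with $i<j$. By this triangular structure and (13), the vectors $\Pi\psi_j/\sqrt{\mu_j}$ are uniformly linearly independent.

Fix $\psi=\psi_j$ with $j\ge2$, and set
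$$q=\langle P\Pi\psi,\mathsf R\Pi\psi\rangle=\langle P\Pi\psi,\psi\rangle=\langle\Pi\psi,X\psi\rangle\ge0.$$
By the min-max principle and the Cauchy–Schwarz inequality for the form $\langle P\cdot,\mathsf R\cdot\rangle$ on $\operatorname{Ran}\Pi$, it suffices to show that
$$q\le C\theta\,\varepsilon^{d/2}e^{-\sigma_j/\varepsilon}.\tag{15}$$

Take $t=\rho^{-1}\varepsilon^{-2}$, so that $t\lambda_{\mathsf m_0}\to0$. The semigroup is Markov, so $0\le e^{-tP}\psi\le1$. With Theorem 3, this gives
$$\frac q2\le\langle e^{-tP}\Pi\psi,X\psi\rangle\le\int|\nabla\psi|\,d\mu+Ce^{-c_0/\varepsilon^2}\|\psi\|\,\|X\psi\|.$$
By (14), this proves (15) when $\gamma\le\varepsilon^{-1/2}$.

Suppose now that $\gamma\ge\varepsilon^{-1/2}$. We have $\|P\Pi\psi\|^2\le2\lambda_{\mathsf m_0}q$ and $\|(1-\Pi)\psi\|\le C\rho^{-1}\|X\psi\|$. Since $\lambda_{\mathsf m_0}$ is exponentially small, (1) gives
$$\gamma\|(1-\pi_v)\Pi\psi\|^2\le q+\|P\Pi\psi\|\,\|(1-\Pi)\psi\|\le2q+\gamma^{-1}\|X\psi\|^2.$$
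As $\pi_vX\psi=0$, we also have $q\le\|(1-\pi_v)\Pi\psi\|\,\|X\psi\|$. Hence $q\le3\gamma^{-1}\|X\psi\|^2$, which gives (15).

**Step 2. A capacity estimate.** Write $Q=Q_{0,\gamma}$. On real functions, this form does not increase under composition with a $1$-Lipschitz map.

Suppose that $u\in\mathcal D$ vanishes on a set carrying at least half of each measure $\chi_j^2\mu$. By the Cauchy–Schwarz inequality, $\|\pi_{\mathsf G}u\|^2\le\frac12\|u\|^2$. Since $Q(\pi_{\mathsf G}u)\le e^{-c/\varepsilon}\|u\|^2$, Proposition 4 yields
$$\|u\|^2\le C\rho^{-1}Q(u).\tag{16}$$

Let $f\in\mathcal D$ be real, and let $a_j$ be a median of $f$ under $\chi_j^2\mu$. We claim that, if $z_i$ and $z_j$ are connected in $\{U\le\sigma\}$, then
$$\theta\,\varepsilon^{d/2}e^{-\sigma/\varepsilon}\,|a_i-a_j|^2\le CQ(f).\tag{17}$$

We argue by induction over the critical values $\sigma$. The induction hypothesis covers minima in the same component of $\{U<\sigma\}$. So let $\Omega$ and $\Omega'$ be two components touching at a saddle point $z$. Let $a$ be the largest median in $\Omega$, and $a'$ the smallest in $\Omega'$. By symmetry, it suffices to bound $a'-a$ when it is positive. Set
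$$u=\min\Big(1,\frac{(f-a)_+}{a'-a}\Big).$$
We must show that $Q(u)\ge c\,\theta\varepsilon^{d/2}e^{-\sigma/\varepsilon}$, and we may assume that $Q(u)\le e^{-\sigma/\varepsilon}$.

Fix a small $\delta>0$. Let $\chi\in C_c^\infty(\Omega,[0,1])$ be equal to $1$ on $\Omega\cap\{U\le\sigma-\delta\}$. Then $Q(\chi u)\le Ce^{-(\sigma-\delta)/\varepsilon}$, and (16) applies to $\chi u$. Therefore
$$\int_{(\Omega\cap\{U\le\sigma-2\delta\})\times\mathsf V}u^2\,dx\,d\nu\le C\rho^{-1}e^{-\delta/\varepsilon}.\tag{18}$$
The same bound holds for $1-u$ over $\Omega'$.

Let $\mathcal T$ be the set of $(x,v)$ with $|x-z|\le\sqrt\varepsilon$ and $v$ in a small fixed neighbourhood of the unstable direction pointing into $\Omega'$. For a small fixed $L$ and $|s|\le L$, at the point $(x+sv,v)$ one has
$$U\le\sigma+C\varepsilon-cs^2,\qquad|w|\le C(|s|+\sqrt\varepsilon).$$
It follows that
$$\int_{-L}^L(\Lambda+\gamma)\,e^{U/\varepsilon}\,ds\le C(1+\gamma\sqrt\varepsilon)\,e^{\sigma/\varepsilon}.$$
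If $\delta$ was chosen small, the endpoints $x\mp Lv$ lie below the level $\sigma-2\delta$, in $\Omega$ and $\Omega'$ respectively. The volume of $\mathcal T$ is of order $\varepsilon^{d/2}$. By (18) and the Cauchy–Schwarz inequality along each segment,
$$c\,\varepsilon^{d/2}\le\int_{\mathcal T}|u(x+Lv,v)-u(x-Lv,v)|^2\,dx\,d\nu\le C(1+\gamma\sqrt\varepsilon)\,e^{\sigma/\varepsilon}\sqrt\varepsilon\,Q(u).$$
The last factor $\sqrt\varepsilon$ bounds the time that a line spends in $\mathcal T$. This proves (17).

**Step 3. Lower bound.** Let $f$ be real and in the span of the first $k$ eigenfunctions, which can be chosen real. Then $\|Pf\|\le2\lambda_k\|f\|$, so $Q(f)\le C\lambda_k\|f\|^2$ by (5).

Write $\pi_{\mathsf G}f=\sum\bar f_j\chi_j$. By (13),
$$\sum_j\mu_j\bar f_j^2=(1+o(1))\|f\|^2,\qquad\mu_j|\bar f_j-a_j|^2=o(\|f\|^2).$$
For $j\ge2$, choose $i(j)<j$ such that $z_{i(j)}$ is connected to $z_j$ in $\{U\le\sigma_j\}$. Note that $\mu_j\le C\mu_{i(j)}$.

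We choose $f\ne0$ satisfying $k-1$ linear conditions: $\bar f_1=0$, and $\bar f_j=\bar f_{i(j)}$ for the $k-2$ indices $j\ge2$ of largest depth. Telescoping along $j,i(j),\dots,1$ and using (17), we get
$$\|f\|^2\le C\sum_{j\ge2}\mu_j|\bar f_j-\bar f_{i(j)}|^2\le C\theta^{-1}e^{S_k/\varepsilon}Q(f)+o(\|f\|^2).$$
Hence $\lambda_k\ge c\,\theta e^{-S_k/\varepsilon}$. ∎

### 5.3 Proof of Theorem 1

In this proof the constants depend on the temperature, and we write $P_\varepsilon$ for $P$. The $L^2$ norms at any two temperatures are equivalent.

Fix a small $\varepsilon_1$. By Theorems 2 and 3, the conclusion holds at $\varepsilon_1$. The projection on the constants commutes with $P_{\varepsilon_1}$, so
$$\inf_{a\in\mathbb C}\|f-a\|\le C\|(P_{\varepsilon_1}-i\omega)f\|\qquad\text{for all }f\in\mathcal D,\ \omega\in\mathbb R.$$

Now let $\varepsilon>0$ be arbitrary, and set $g=(P_\varepsilon-i\omega)f$. The difference $P_{\varepsilon_1}-P_\varepsilon$ is a multiple of $w_+(1-B)$. By (1) at temperature $\varepsilon$,
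$$\|(P_{\varepsilon_1}-P_\varepsilon)f\|^2\le C\mathcal E(f)\le C\|f\|\,\|g\|.$$
If $f$ has mean zero at temperature $\varepsilon$, we obtain $\|f\|\le C(\|g\|+\|f\|^{1/2}\|g\|^{1/2})$. Thus $\|f\|\le C\|g\|$, uniformly in $\omega$, and (HS) concludes. ∎

### 5.4 Proof of Theorem 4

Let $\delta>0$. Apply Lemma 10 in a thin shell of convex curves on which $\bar D\le D_*+\delta$. For small $\varepsilon$, this gives unit vectors $f$ with $\|\Pi f\|=o(1)$ and $\|(P-\sqrt\varepsilon D_*)f\|\le2\delta\sqrt\varepsilon$. By Duhamel's formula,
$$\|e^{-sP/\sqrt\varepsilon}f-e^{-D_*s}f\|\le2\delta s.$$
This proves the lower bound. Comparing it with Theorem 3 shows that $D_*\ge c_0>0$.

Let $0<r<D_*$. By (HS), if the upper bound fails, there are $\varepsilon_n\to0$, unit vectors $f_n\in\mathcal D\cap\operatorname{Ran}(1-\Pi)$ and $z_n\in\mathbb C$ such that
$$\operatorname{Re}z_n\le r\sqrt{\varepsilon_n},\qquad\|(P-z_n)f_n\|=o(\sqrt{\varepsilon_n}).$$
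By (1), $0\le\mathcal E(f_n)=\operatorname{Re}z_n+o(\sqrt{\varepsilon_n})$. With $\omega_n=\operatorname{Im}z_n$, it follows that $\|(P-i\omega_n)f_n\|=O(\sqrt{\varepsilon_n})$. By (5), Corollary 9 and Lemma 5(b), we obtain a $\mathcal G$-invariant probability $\mathfrak m$ on $\Sigma\cap\{\alpha\ge0\}$ with
$$\int_{\{\alpha>0\}}D\,d\mathfrak m\le r.$$

Disintegrate $\mathfrak m$ with respect to $U$. It is a mixture of normalized arc length measures on maximal level geodesics, along which $\alpha\ge0$ and $\int_{\{\alpha>0\}}D\,ds<\infty$. Each such geodesic is a closed curve or an arc ending at saddle points.

By (NC), $\alpha$ does not vanish identically on it. Since $D\ge c(\mathcal G\log J)^2$, the function $\log J$ is bounded on each interval where $\alpha>0$. So $\alpha$ has no zero on the geodesic. Nor can the geodesic end at a saddle point, because $J$ is its curvature divided by $|p|^3$ and would tend to infinity there.

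Thus $\mathfrak m$ is a mixture over convex curves, and $\int D\,d\mathfrak m\ge D_*>r$. This is a contradiction. ∎

## Appendix A

We prove Proposition 1. Morse functions form an open dense set, and their Hessians at the critical points can be perturbed freely by adding localized quadratic forms. So (NR) is open and dense. The additional condition of Theorem 4 is generic for the same reason: it says that $\nabla^3U(v,v,v)\ne0$ for the two null directions $v$ of the Hessian at each saddle point.

For (NC), let $k=2d-1$. By induction,
$$\mathcal G^iJ=|p|^{-4}\,\nabla^{i+2}U(v,\dots,v)+R_i,$$
where $R_i$ is a rational function of $v$ and of derivatives of $U$ of order at most $i+1$. The conditions
$$p\ne0,\qquad w=0,\qquad\mathcal GJ=\dots=\mathcal G^kJ=0$$
therefore define a semi-algebraic set of codimension $2d$ in the product of $\mathsf V$ with the space of $(k+2)$-jets. Its projection to the jet space is a finite union of submanifolds of codimension at least $d+1$. By Thom's transversality theorem, the jet of $U$ avoids this projection for all $U$ in a residual set. For such $U$, the function $J$ is not constant on any arc of a level geodesic. ∎

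## References

[1] S. Agrawal, J. Bierkens, K. Kamatani, and G. O. Roberts. Transient regime of piecewise deterministic Monte Carlo algorithms. arXiv:2509.16062, 2025.

[2] C. Andrieu, A. Durmus, N. Nüsken, and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *Ann. Appl. Probab.*, 31:2478–2517, 2021.

[3] J. Bierkens. Scaling results for piecewise deterministic Monte Carlo: a survey. arXiv:2607.22449, 2026.

[4] J. Bierkens, G. O. Roberts, and P.-A. Zitt. Ergodicity of the zigzag process. *Ann. Appl. Probab.*, 29:2266–2301, 2019.

[5] A. Bouchard-Côté, S. J. Vollmer, and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.*, 113:855–867, 2018.

[6] G. Deligiannidis, A. Bouchard-Côté, and A. Doucet. Exponential ergodicity of the bouncy particle sampler. *Ann. Statist.*, 47:1268–1287, 2019.

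[7] J. DeWitt and D. Dolgopyat. Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855, 2025.

[8] J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.*, 367:3807–3828, 2015.

[9] A. Durmus, A. Guillin, and P. Monmarché. Geometric ergodicity of the bouncy particle sampler. *Ann. Appl. Probab.*, 30, 2020.

[10] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 108:377–428, 1963.

[11] P. Gérard. Microlocal defect measures. *Comm. Partial Differential Equations*, 16:1761–1794, 1991.

[12] A. Guillin and B. Nectoux. Low lying eigenvalues and convergence to the equilibrium of some Piecewise Deterministic Markov Processes generators in the small temperature regime. *Ann. Henri Poincaré*, 21:3575–3608, 2020.

[13] B. Helffer, M. Klein, and F. Nier. Quantitative analysis of metastability in reversible diffusion processes via a Witten complex approach. *Mat. Contemp.*, 26:41–85, 2004.

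[14] B. Helffer and J. Sjöstrand. Puits multiples en mécanique semi-classique IV. Étude du complexe de Witten. *Comm. Partial Differential Equations*, 10:245–340, 1985.

[15] B. Helffer and J. Sjöstrand. From resolvent bounds to semigroup bounds. arXiv:1001.4171, 2010.

[16] F. Hérau, M. Hitrik, and J. Sjöstrand. Tunnel effect and symmetries for Kramers–Fokker–Planck type operators. *J. Inst. Math. Jussieu*, 10:567–634, 2011.

[17] V. F. Lazutkin. The existence of caustics for a billiard problem in a convex domain. *Math. USSR Izv.*, 7:185–214, 1973.

[18] G. Lebeau. Équation des ondes amorties. In *Algebraic and Geometric Methods in Mathematical Physics*, pages 73–109. Kluwer, 1996.

[19] D. Le Peutrec, L. Michel, and B. Nectoux. Eyring–Kramers type formulas for some piecewise deterministic Markov processes. arXiv:2202.01465, 2022.

[20] J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 32, 2022.

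[21] P. Monmarché. Piecewise deterministic simulated annealing. *ALEA*, 13:357–398, 2016.

[22] E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E*, 85:026703, 2012.

[23] L. Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh Sect. A*, 115:193–230, 1990.
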